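# Minimax-Optimal Estimation of Linear Convolutional and Recurrent Networks via Patch Nuclear Norm Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convolutional and recurrent layers share weights across positions, so one expects to learn them from about as many samples as they have parameters. Whether this can be done efficiently has been open even for linear activations. Du et al. (2018) analyzed the global minimizer of a nonconvex loss, and their bounds leave polynomial gaps when patches overlap heavily or sequences are long. This paper proposes a convex estimator that penalizes the nuclear norm of the matrix of patches of the predictor. For convolutional networks it attains the minimax rate up to a constant factor, for every filter size, stride and number of filters, in any fixed spatial dimension. The same holds for state-space layers with a dense readout. For recurrent networks, a multiscale variant is optimal up to a constant when the sequence length is polynomial in the input dimension, and up to logarithms otherwise. No bound depends on the size, conditioning or stability of the weights. The main tool is a moment comparison between random patch matrices and small Wishart matrices.

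## 1 Introduction

Weight sharing is the usual explanation for the sample efficiency of convolutional neural networks (CNNs) and recurrent neural networks (RNNs). The simplest test of this explanation is a network with linear activations. Such a network computes a linear function, and the learner observes

$$y_i=\langle X_i,\Theta_\star\rangle+\xi_i,\qquad i=1,\dots,n. \tag{1}$$

Each input $X_i\in\mathbb R^{s\times N}$ holds $s$ values at each of $N$ positions, and $\xi_i$ is noise. An unstructured $\Theta_\star$ requires $d=sN$ samples. The architecture confines $\Theta_\star$ to a much smaller nonconvex set, and we ask whether an efficient estimator can take full advantage of this.

### 1.1 Estimation of Networks with Shared Weights

**Motivating examples.** We study three architectures.

- *Convolutional networks.* A filter $w\in\mathbb R^m$ moves along $x\in\mathbb R^d$ with a stride $s$ that divides $m$ and $d$. The output is
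$$\sum_{g=0}^{(d-m)/s}a_g\,\big\langle w,(x_{gs+1},\dots,x_{gs+m})\big\rangle, \tag{2}$$
where both $w$ and $a$ are unknown. Cutting $x$ into $N=d/s$ columns gives (1). We also allow several filters and several spatial dimensions.

- *State-space layers.* The columns $x_1,\dots,x_N$ drive $k$ hidden states, and $c$ output channels are read at every step:
$$h_0=0,\qquad h_t=Ah_{t-1}+Bx_t,\qquad \text{output}=\sum_{t=1}^N\langle a_t,Uh_t\rangle. \tag{3}$$
The unknowns are $A\in\mathbb R^{k\times k}$, $B\in\mathbb R^{k\times s}$, $U\in\mathbb R^{c\times k}$ and $a_t\in\mathbb R^c$.

- *Recurrent networks.* The states evolve as in (3), and the output is $\mathbf 1^\top h_N$.

Du et al. (2018) posed the minimax problem for the first and third models. Their upper and lower bounds match up to logarithms when $m/s=O(1)$ for CNNs, and when $k\lesssim N\lesssim s$ for RNNs. The upper bounds concern a global least-squares solution, whose computation they left to future work. Two questions therefore remain: what are the minimax rates in general, and can they be attained in polynomial time?

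### 1.2 Main Contributions

We arrange the patches of the predictor $\Theta$ as the columns of a matrix $\mathcal H\Theta$ and solve

$$\widehat\Theta\in\arg\min_{\Theta\in\mathbb R^{s\times N}}\ \Big(\frac1n\sum_{i=1}^n\big(y_i-\langle X_i,\Theta\rangle\big)^2\Big)^{1/2}+\lambda\|\mathcal H\Theta\|_*. \tag{4}$$

The rank of $\mathcal H\Theta_\star$ grows with the overlap between patches. However, overlap also repeats each entry of $\Theta$ inside $\mathcal H\Theta$, which averages out the noise. We show that these two effects cancel up to a constant.

**Theoretical guarantees.** The table gives squared errors in units of $\sigma^2/n$, where $\sigma$ is the noise level. We write $b=s+\lceil\log N\rceil$ and assume $k\le N$.

| Model | Upper bound of Du et al. | Lower bound of Du et al. | This paper, in polynomial time |
|---|---|---|---|
| CNN (2) | $\min\{d,\ m+Nm/s\}\log d$ | $m+N$ | $m+N$ |
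| RNN | $(s+N)\min\{k,s\}\log d$ | $ks$ | $kb\,(1+\log_bN)$ |

- *Convolutional networks.* With $c$ filters, in any fixed spatial dimension, (4) attains the minimax rate $\min\{d,c(m+N)\}$. This answers both questions for CNNs. A whitening step extends the result to approximately separable stationary inputs with arbitrarily ill-conditioned covariance.
- *State-space layers.* A single estimator attains the minimax rate $ks+cN$ without knowing $k$ or $c$.
- *Recurrent networks.* The dependence on $N$ drops from linear to polylogarithmic. The rate is the optimal $ks$ whenever $N\le s^{O(1)}$.

In each case the required sample size has the same order as the stated quantity, and noiseless recovery is exact. The estimator is improper: it returns a linear predictor that need not be a network of the given size. We also show that the proper least-squares estimator obeys the same bounds.

### 1.3 Related Work

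**Learning convolutional networks.** Du et al. (2018) is the closest work. Covering bounds for polynomially parameterized sets (Zhang and Kileel, 2023) can control least squares by a parameter count up to logarithms, but they provide no algorithm. In (2), $\Theta_\star$ has rank at most $m/s$, so low-rank matrix recovery (Candès and Plan, 2011) efficiently gives the rate $m+Nm/s$.

For nonlinear activations, efficient algorithms are known with a fixed output layer (Goel et al., 2018), with a stride of at least half the filter size (Du and Goel, 2018), and with near-optimal sample size for disjoint patches (Cao and Gu, 2019). Zhang et al. (2017) and Jagadeesan et al. (2022) study convex relaxations based on norms of the weights. Our penalty acts on the patches of the end-to-end predictor instead.

**Structured low-rank liftings.** The low rank of the patch matrix is classical. It underlies the Sylvester test for common factors of polynomials, blind channel identification (Moulines et al., 1995) and calibrationless parallel imaging (Shin et al., 2014).

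Hankel nuclear norms are standard in system identification (Fazel et al., 2013). Cai et al. (2016) and Sun et al. (2022) prove near-optimal sample sizes for inputs with specially shaped variances. Sun et al. also show that the usual Hankel penalty needs a number of samples polynomial in $N$ for i.i.d. inputs. Lee (2022) obtains near-optimal error from a single trajectory, once its length exceeds the ambient dimension $sN$. We take from Lee the idea of using Hankel matrices of geometrically growing sizes.

**Analysis of convex estimators.** The square-root loss is due to Belloni et al. (2011), and our reduction to a Gaussian width follows the usual analysis of decomposable penalties (Negahban et al., 2012). That analysis normally bounds the operator norm of the noise, which costs a logarithm for random Hankel matrices (Meckes, 2007). We bound an average of the leading singular values instead. Bandeira et al. (2023) give related moment bounds for general Gaussian matrices, while ours follows from a direct count.

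### 1.4 Paper Organization

Section 2 introduces notation and patch matrices. Section 3 states the results, Section 4 reduces them to lemmas, and Section 5 concludes. The appendices contain the remaining proofs.

## 2 Notations and Preliminaries

**Notations.** We write $\|\cdot\|_F$, $\|\cdot\|$ and $\|\cdot\|_*$ for the Frobenius, operator and nuclear norms. Singular values $\sigma_1\ge\sigma_2\ge\cdots$ are padded with zeros. The sub-Gaussian norm is $\|Y\|_{\psi_2}=\inf\{t>0:\mathbb Ee^{Y^2/t^2}\le2\}$. The matrix $G\in\mathbb R^{s\times N}$ has independent standard normal entries, and $w(T)=\mathbb E\sup_{\Delta\in T}\langle G,\Delta\rangle$ is the Gaussian width of $T$. The constant $C$ may change between occurrences.

### 2.1 Convolutions and Patch Matrices

We index the $N$ positions by a finite group $\Gamma$, and write $\Theta_g\in\mathbb R^s$ for the column at position $g$.

**Definition 1 (Convolutional predictors).** Fix a nonempty filter support $F\subseteq\Gamma$. The class $\mathcal C(F,c)$ consists of the matrices

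$$\Theta_g=\sum_{j=1}^c\sum_{f\in F}a^{(j)}(gf^{-1})\,w^{(j)}_f,\qquad w_f^{(j)}\in\mathbb R^s,\quad a^{(j)}:\Gamma\to\mathbb R. \tag{5}$$

The filter size is $m=s|F|$, and the doubling constant is $\tau=|FF^{-1}|/|F|$.

Model (2) is the case $\Gamma=\mathbb Z_N$, $F=\{0,\dots,m/s-1\}$ and $c=1$, with zero weight on the patches that wrap around. Here $\tau<2$. For a box filter on a $\nu$-dimensional grid, $\tau\le2^\nu$, and $s$ is the number of input channels times the product of the strides. Noncommutative groups cover group-equivariant layers (Cohen and Welling, 2016).

**Definition 2 (Patch matrix).** For a window $E\subseteq\Gamma$ of size $K$, the matrix $\mathcal H_E\Theta\in\mathbb R^{sK\times N}$ has entries

$$[\mathcal H_E\Theta]_{(i,e),g}=K^{-1/2}\,\Theta_{i,ge},\qquad 1\le i\le s,\quad e\in E,\quad g\in\Gamma.$$

Every entry of $\Theta$ appears exactly $K$ times, so $\mathcal H_E$ preserves inner products.

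## 3 Main Results

### 3.1 Models and Assumptions

**Assumption 1.** The inputs are independent copies of a centered random matrix $X$. For a known $\mu\in(0,1]$ and all $\Theta$,

$$\mathbb E\langle X,\Theta\rangle^2\ge\mu\|\Theta\|_F^2,\qquad \|\langle X,\Theta\rangle\|_{\psi_2}\le\|\Theta\|_F.$$

The noise vector $(\xi_i)_{i\le n}$ is independent of the inputs.

After rescaling, this includes the input model of Du et al. We need no tail condition on the noise, and state our bounds in terms of $\hat\sigma^2=n^{-1}\sum_i\xi_i^2$. For independent noise with $\|\xi_i\|_{\psi_2}\le\sigma$, we have $\hat\sigma\le2\sigma$ with probability at least $1-e^{-n}$. The prediction error $\mathbb E_X\langle X,\widehat\Theta-\Theta_\star\rangle^2$ is at most $\|\widehat\Theta-\Theta_\star\|_F^2$.

> **Algorithm 1: Patch nuclear norm regression**
>
> **Input:** the sample, a linear map $\mathcal H$ and a number $b$.
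>
> 1. Set $\lambda=C_0\mu^{-1}\sqrt{b/n}$, where $C_0$ is a sufficiently large absolute constant.
> 2. Solve (4).
>
> **Output:** the predictor $\widehat\Theta$.

Problem (4) is a semidefinite program of size polynomial in $n$ and $d$. All our maps satisfy $\|\mathcal H\Theta\|_*\ge\|\Theta\|_F$, so its solutions lie in the ball of radius $\|y\|_2/(\lambda\sqrt n)$. The ellipsoid method therefore reaches objective accuracy $\iota$ in time polynomial in the input size and $\log(1/\iota)$. Theorem 5 accounts for $\iota$, and also for model misspecification.

### 3.2 Convolutional Networks

We use the filter support as the window, so that $\mathcal H=\mathcal H_F$ and $b=s+N/|F|$. The number of filters need not be known.

**Theoretical guarantees.**

**Theorem 1.** *Suppose that Assumption 1 holds and $\Theta_\star\in\mathcal C(F,c)$. Let $D=\min\{d,c\tau(m+N)\}$. There is a constant $C$, depending only on $\mu$, such that if $n\ge CD$, then*

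$$\|\widehat\Theta-\Theta_\star\|_F\le C\hat\sigma\sqrt{D/n}\quad\text{with probability at least }1-5e^{-D}. \tag{6}$$

For model (2), the error is $O(\sigma\sqrt{(m+d/s)/n})$, which matches the lower bound of Du et al. The gain can be polynomial. When $N=m$ and $s=\sqrt m$, their upper bound is no better than the fully connected rate $d$, whereas $D=O(d^{2/3})$.

The theorem also applies to a deep linear CNN cut at any hidden layer. Then $c$, $m$ and $N$ are the width, receptive field and number of positions of that layer. We do not claim optimality in that case.

### 3.3 Ill-Conditioned Inputs

Stationary signals often have rapidly decaying power spectra, which makes $\mu$ small. The next assumption permits any positive spectrum and any nonsingular covariance between channels.

**Assumption 2.** The inputs are i.i.d. and centered, and the noise is independent of them. There are unknown positive definite matrices $S\in\mathbb R^{s\times s}$ and $Q\in\mathbb R^{N\times N}$, with $Q_{gt,g't}=Q_{g,g'}$ for all $g,g',t\in\Gamma$. For a known $L\ge1$ and all $\Theta\ne0$,

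$$L^{-1}\le\frac{\mathbb E\langle X,\Theta\rangle^2}{\operatorname{tr}(\Theta^\top S\Theta Q)}\le L,\qquad \|\langle X,\Theta\rangle\|_{\psi_2}^2\le L\,\mathbb E\langle X,\Theta\rangle^2.$$

> **Algorithm 2: Whitened patch nuclear norm regression**
>
> 1. From the first $\lfloor n/2\rfloor$ inputs, compute the empirical second moments $\widehat S$ of the first column, $\widetilde Q$ of the first row, and $\hat v$ of their common entry.
> 2. Set $\widehat Q_{g,g'}=N^{-1}\sum_t\widetilde Q_{gt,g't}$, and define $X'=(\hat v/(8L^5))^{1/2}\,\widehat S^{-1/2}X\widehat Q^{-1/2}$.
> 3. Run the estimator of Section 3.2 on the remaining pairs $(X_i',y_i)$ with $\mu=1/(64L^9)$, obtaining $\widehat\Theta'$.
>
> **Output:** the predictor $\widehat\Theta$ defined by $\langle X,\widehat\Theta\rangle=\langle X',\widehat\Theta'\rangle$.

**Theoretical guarantees.**

**Theorem 2.** *Suppose that Assumption 2 holds, and let $\Theta_\star$ and $D$ be as in Theorem 1. There is a constant $C$, depending only on $L$, such that if $n\ge CD$, then with probability at least $1-6e^{-D}$,*

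$$\mathbb E_X\langle X,\widehat\Theta-\Theta_\star\rangle^2\le C\hat\sigma^2D/n.$$

Neither the sample size nor the error depends on the condition numbers of $S$ and $Q$.

### 3.4 State-Space Layers

Take $\Gamma=\mathbb Z_N$, $K=\lceil N/s\rceil$ and $E=\{0,\dots,K-1\}$. We run Algorithm 1 with $\mathcal H=\mathcal H_E$ and $b=s+N/K$.

**Theoretical guarantees.**

**Theorem 3.** *Suppose that Assumption 1 holds and $\Theta_\star$ has the form (3). Let $D=ks+cN$. If $n\ge CD$, then (6) holds, with $C$ depending only on $\mu$.*

The matrix $A$ may be unstable or nondiagonalizable. A sum of $c$ networks of the form (2) has the form (3) with $cm/s$ states, which store the partial sums of the filter responses. This estimator therefore also attains the rate $c(m+N)$ without knowing the filter size.

### 3.5 Recurrent Networks

For an RNN, Theorem 3 gives $ks+N$, where the term $N$ comes from windows that wrap around. We avoid such windows by using shorter ones near both ends of the sequence.

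Let $N\ge2$ and $b=s+\lceil\log N\rceil$. For $j\ge0$, the two *cores of level $j$* are

$$\Big\{t\le\tfrac{N+1}2:\ b^j\le t<b^{j+1}\Big\},\qquad \Big\{t>\tfrac{N+1}2:\ b^j\le N+1-t<b^{j+1}\Big\}.$$

The nonempty cores partition $\{1,\dots,N\}$. For a core $I$ of level $j$, put $K_I=b^j$. Every interval of $K_I$ consecutive integers that meets $I$ lies inside $\{1,\dots,N\}$. For each such interval, stack the corresponding columns of $\Theta$ into one vector and multiply it by $K_I^{-1/2}$. These vectors are the columns of a matrix $H_I(\Theta)$.

We run Algorithm 1 with this $b$ and the block diagonal matrix $\mathcal H_{\rm rec}\Theta=\bigoplus_IH_I(\Theta)$.

**Theoretical guarantees.**

**Theorem 4.** *Suppose that Assumption 1 holds and $\Theta_\star$ is an RNN with $k\le N$ states. Let $D=kb(1+\log_bN)$. If $n\ge CD$, then (6) holds, with $C$ depending only on $\mu$.*

The restriction $k\le N$ loses nothing, because $N$ states already realize every predictor.

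### 3.6 Lower Bounds

The following bounds extend those of Du et al. by standard arguments. They hold for improper estimators as well.

**Proposition 1.** *Let the inputs have independent standard normal entries, and let the noise be i.i.d. $\mathcal N(0,\sigma^2)$. There is an absolute constant $c_0>0$ with the following property. For every estimator and each class below, some $\Theta_\star$ in the class has $\|\widehat\Theta-\Theta_\star\|_F^2\ge c_0\sigma^2D_0/n$ with probability at least $c_0$, where:*

1. *$D_0=m+N$ for model (2);*
2. *$D_0=\tau^{-1}\min\{d,c(m+N)\}$ for $\mathcal C(F,c)$;*
3. *$D_0=ks$ for RNNs with $k\le N$, and $D_0=k(s+\log(N/k))$ if $2\le k\le N/2$;*
4. *$D_0=ks+cN$ for model (3) with $k\le N$ and $c\le\min\{k,s\}$.*

Thus Theorem 1 is optimal for bounded $\tau$, and Theorem 3 is optimal in the range of part 4. Theorem 4 is optimal when $N\le s^{O(1)}$. For longer sequences and $2\le k\le\sqrt N$, its squared error is within a factor $O(\log N/\log\log N)$ of optimal.

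## 4 Proof Sketch

### 4.1 A Guarantee for General Liftings

For a linear map $\mathcal H$ and a positive integer $R$, let

$$T_R=\{\Delta:\ \|\Delta\|_F\le1,\ \|\mathcal H\Delta\|_*\le\sqrt R\}.$$

**Definition 3 (Admissibility).** The map $\mathcal H$ is $(b,R_0)$-admissible if:

- $\|\Theta\|_F\le\|\mathcal H\Theta\|_F\le3\|\Theta\|_F$ for all $\Theta$;
- $w(T_R)\le C_1\sqrt{bR}$ for all integers $R\ge R_0$.

Here $b\ge1$, and $C_1$ is an absolute constant chosen large enough for Lemmas 3 and 5.

**Theorem 5.** *Suppose that Assumption 1 holds and $\mathcal H$ is $(b,R_0)$-admissible. Let $\Theta_\star$ be arbitrary. Fix an integer $R\ge R_0$ and a matrix $\Theta_\circ$ with $\operatorname{rank}\mathcal H\Theta_\circ\le R$. There is a constant $C$, depending only on $\mu$, such that if $n\ge CbR$, the following hold with probability at least $1-5e^{-bR}$.*

*(a) Every $\widehat\Theta$ whose objective in (4) is within $\iota$ of the minimum satisfies*

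$$\|\widehat\Theta-\Theta_\star\|_F\le C\Big(\hat\sigma\sqrt{bR/n}+\|\Theta_\circ-\Theta_\star\|_F+\iota+\sqrt{\iota\hat\sigma}\Big).$$

*(b) Suppose that $\Theta_\circ=\Theta_\star$. Every $\widetilde\Theta$ with $\operatorname{rank}\mathcal H\widetilde\Theta\le R$ and squared training loss at most that of $\Theta_\star$ satisfies $\|\widetilde\Theta-\Theta_\star\|_F\le C\hat\sigma\sqrt{bR/n}$.*

The proof is in Appendix B. Part (b) shows that least squares over each network class also satisfies (6). Since $\lambda$ does not depend on $R$, enlarging $R$ raises the confidence without changing the estimator.

### 4.2 Proof Outline for Convolutional Networks

The first lemma bounds the rank of the signal.

**Lemma 1 (Rank).** *If $\Theta\in\mathcal C(F,c)$, then $\operatorname{rank}\mathcal H_E\Theta\le c|EF^{-1}|$.*

The second lemma bounds the noise. To see what to expect, let $E$ be an interval in $\mathbb Z_N$. In the Fourier domain, a window of length $K$ resolves about $K$ bands of $N/K$ frequencies each. So $\mathcal H_EG$ should resemble a direct sum of $K$ Gaussian matrices of size $s\times N/K$. At the level of moments this is an exact inequality, valid for every group and window.

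**Lemma 2 (Moment comparison).** *Let $|E|=K$, and let $Z\in\mathbb R^{s\times\lceil N/K\rceil}$ have independent standard normal entries. For every integer $p\ge1$,*

$$\mathbb E\sum_i\sigma_i(\mathcal H_EG)^{2p}\le K\,\mathbb E\sum_i\sigma_i(Z)^{2p}.$$

The factor $K$ disappears when we average over at least $K$ leading singular values. This is why no logarithm is lost.

**Lemma 3 (Width).** *The map $\mathcal H_E$ is $(s+N/K,\,K)$-admissible.*

To prove Theorem 1, take $K=|F|$ and $R=\min\{c\tau K,m,N\}\ge K$. The matrix $\mathcal H_F\Theta_\star$ has size $m\times N$, so Lemma 1 bounds its rank by $R$. Since $b=(m+N)/K$ and $d=mN/K$, we have $D\le bR\le2D$. Theorem 5 with $\Theta_\circ=\Theta_\star$ now gives (6).

Appendix C proves the three lemmas and Theorem 2.

### 4.3 Proof Outline for State-Space Layers

**Lemma 4.** *If $\Theta$ has the form (3) and $E=\{0,\dots,K-1\}$, then $\operatorname{rank}\mathcal H_E\Theta\le k+(c+1)(K-1)$.*

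For $K=\lceil N/s\rceil$, we have $s\le b\le2s$. The integer $R=k+\lceil2cN/s\rceil$ is at least $K$ and at least the rank bound, and $D\le bR\le4D$. Theorem 3 follows from Lemma 3 and Theorem 5.

### 4.4 Proof Outline for Recurrent Networks

**Lemma 5.** *The map $\mathcal H_{\rm rec}$ is $(b,1)$-admissible. If $\Theta$ is an RNN with $k$ states, then $\operatorname{rank}\mathcal H_{\rm rec}\Theta\le2k(1+\lfloor\log_bN\rfloor)$.*

Taking $R$ equal to this rank bound gives $D\le bR\le2D$, so Theorem 4 follows from Theorem 5. Appendix D proves Lemmas 4 and 5.

## 5 Conclusions

One convex program attains the minimax rate for linear convolutional networks at any overlap, and for state-space layers with a dense readout. Its multiscale version is optimal for linear RNNs up to logarithmic factors. Several questions remain.

- *Very long sequences.* Our RNN bounds do not match up to constants when $N$ is superpolynomial in $s$.
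- *Proper estimation.* We do not know whether a network of the original size with optimal error can be found efficiently.
- *Irregular filters.* It is unclear whether efficient estimators must pay for a large doubling constant.
- *Depth.* Deep networks with disjoint patches contain rank-one tensor regression, for which there is evidence of a statistical-computational gap (Luo and Zhang, 2024). The best efficient rate with overlapping layers is unknown.

## Appendix A: Technical Lemmas

We use the following published results. Their constants are absolute unless stated otherwise.

**Lemma 6** (Vershynin, 2018, Sections 8.6 and 9.1; Liaw et al., 2017). *Let $T$ be a subset of the unit ball containing $0$, and let $u\ge1$. Let $V$ be a random vector with $\|\langle V,\Delta\rangle\|_{\psi_2}\le\kappa\|\Delta\|_2$ for all $\Delta$. Each of the following holds with probability at least $1-2e^{-u^2}$.*

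*(a) $\sup_{\Delta\in T}|\langle V,\Delta\rangle|\le C\kappa(w(T)+u)$.*

*(b) If $V$ is isotropic and $V_1,\dots,V_n$ are independent copies, then*

$$\sup_{\Delta\in T}\Big|\Big(\frac1n\sum_i\langle V_i,\Delta\rangle^2\Big)^{1/2}-\|\Delta\|_2\Big|\le\frac{C\kappa^2(w(T)+u)}{\sqrt n}.$$

**Lemma 7** (Vershynin, 2018, Section 7.3). *An $s\times M$ standard Gaussian matrix $Z$ satisfies $(\mathbb E\|Z\|^{2p})^{1/(2p)}\le\sqrt s+\sqrt M+C\sqrt p$ for $p\ge1$.*

This follows by integrating the Gaussian tail bound for $\|Z\|$ given there.

**Lemma 8** (Sparse regression lower bound; Tsybakov, 2009, Chapter 2; Verzelen, 2012). *In the setting of Proposition 1, suppose that a class contains all $q$-sparse linear combinations of $P\ge q$ orthonormal matrices. Then every estimator has squared error at least $c_0\sigma^2q\log(eP/q)/n$, with probability at least $c_0$, for some member of the class.*

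The last lemma is a standard consequence of Mirsky's inequality.

**Lemma 9.** *If $\operatorname{rank}M\le R$, then $\|M\|_*-\|M+Y\|_*\le2\sqrt R\,\|Y\|_F-\|Y\|_*$ for every $Y$.*

*Proof.* By Mirsky (1960),

$$\|M+Y\|_*\ge\sum_i|\sigma_i(M)-\sigma_i(Y)|\ge\|M\|_*+\|Y\|_*-2\sum_{i\le R}\sigma_i(Y).$$

Apply Cauchy–Schwarz to the last sum. ∎

## Appendix B: Proof of Theorem 5

Define

$$\mathcal A\Theta=n^{-1/2}(\langle X_i,\Theta\rangle)_{i\le n},\qquad z_0=n^{-1/2}(\xi_i)_{i\le n},\qquad z_1=\mathcal A(\Theta_\star-\Theta_\circ).$$

Then $\|z_0\|_2=\hat\sigma$. Put $\eta=\|z_1\|_2$ and $\phi(\Delta)=\|\mathcal H\Delta\|_*+\sqrt R\,\|\Delta\|_F$.

**A good event.** We claim that with probability at least $1-5e^{-bR}$, for all $\Delta$,

$$|\langle z_0,\mathcal A\Delta\rangle|\le\tfrac14\lambda\hat\sigma\,\phi(\Delta), \tag{7}$$

$$\|\mathcal A\Delta\|_2\ge\sqrt\mu\,\|\Delta\|_F-\lambda\phi(\Delta), \tag{8}$$

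$$\eta\le2\|\Theta_\star-\Theta_\circ\|_F. \tag{9}$$

For $\Delta\ne0$ we have $\sqrt R\,\Delta/\phi(\Delta)\in T_R$. We apply Lemma 6 with $u=\sqrt{bR}$, so that $w(T_R)+u\le C\sqrt{bR}$.

For (7), condition on the noise. We have $\langle z_0,\mathcal A\Delta\rangle=\langle V,\Delta\rangle$ with $V=n^{-1}\sum_i\xi_iX_i$. This is a sum of independent centered terms, so it is sub-Gaussian with $\kappa=C\hat\sigma/\sqrt n$. Lemma 6(a) gives the bound $C\hat\sigma\sqrt{b/n}\,\phi(\Delta)$, which implies (7) when $C_0$ is large.

For (8), let $\Sigma$ be the covariance of $X$, so $\mu I\preceq\Sigma\preceq I$. Apply Lemma 6(b) to $\Sigma^{-1/2}X$, with $\kappa=\mu^{-1/2}$, on the set $\Sigma^{1/2}T_R$. By the Sudakov–Fernique inequality, this set has width at most $w(T_R)$. The deviation is therefore at most $C\mu^{-1}\sqrt{b/n}\,\phi(\Delta)\le\lambda\phi(\Delta)$.

Inequality (9) is trivial if $\Theta_\circ=\Theta_\star$. Otherwise $\mathbb E\exp(n\eta^2/\|\Theta_\star-\Theta_\circ\|_F^2)\le2^n$. By Markov's inequality, (9) fails with probability at most $e^{-3n}\le e^{-bR}$. This proves the claim.

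Put $\theta=\lambda\sqrt R$. The condition $n\ge CbR$ lets us assume $\theta\le\sqrt\mu/216$.

**Proof of (a).** Let $\Delta=\widehat\Theta-\Theta_\circ$ and $z=z_0+z_1$. Write

$$x=\|\Delta\|_F,\quad a=\|\mathcal A\Delta\|_2,\quad h=\|\mathcal H\Delta\|_*,\quad \varepsilon=\|z\|_2,\quad \rho=\|z-\mathcal A\Delta\|_2.$$

Compare the objective values at $\widehat\Theta$ and $\Theta_\circ$. Lemma 9 and $\|\mathcal H\Delta\|_F\le3x$ give

$$\rho-\varepsilon+\lambda h\le6\theta x+\iota. \tag{10}$$

Since $\varepsilon-\rho\le a$, we get $\lambda h\le a+6\theta x+\iota$. Then (8) gives $\sqrt\mu\,x\le2a+7\theta x+\iota$, and hence

$$x\le(4a+2\iota)/\sqrt\mu. \tag{11}$$

If $a\le\eta+\iota$, the conclusion follows from (9), (11) and the triangle inequality.

Suppose instead that $a>\eta+\iota$. Then $x\le6a/\sqrt\mu$. The triangle inequality also gives

$$\rho+\varepsilon\ge\max\{\varepsilon,a\}\ge\frac{\varepsilon+\eta}2\ge\frac{\hat\sigma}2,\qquad \rho+\varepsilon\le2\varepsilon+a\le2\hat\sigma+3a.$$

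Multiply (10) by $\rho+\varepsilon$, and use $\rho^2-\varepsilon^2=a^2-2\langle z,\mathcal A\Delta\rangle$, to obtain

$$a^2+\tfrac12\lambda\hat\sigma h\le2\langle z,\mathcal A\Delta\rangle+(6\theta x+\iota)(2\hat\sigma+3a).$$

By (7), $2\langle z,\mathcal A\Delta\rangle\le\frac12\hat\sigma(\lambda h+\theta x)+2\eta a$. The terms in $h$ cancel, leaving

$$a^2\le13\theta\hat\sigma x+18\theta xa+(2\eta+3\iota)a+2\iota\hat\sigma.$$

Now substitute $x\le6a/\sqrt\mu$, which also gives $18\theta x\le a/2$. Solving the quadratic inequality yields

$$a\le156\,\theta\hat\sigma/\sqrt\mu+4\eta+6\iota+2\sqrt{\iota\hat\sigma}.$$

Together with (9), (11) and the triangle inequality, this proves (a).

**Proof of (b).** Let $\Delta=\widetilde\Theta-\Theta_\star$, and define $x$ and $a$ as before. The matrix $\mathcal H\Delta$ has rank at most $2R$, so $\phi(\Delta)\le(3\sqrt2+1)\sqrt R\,x\le6\sqrt R\,x$. Inequality (8) gives $a\ge\sqrt\mu\,x/2$. The comparison of losses and (7) give $a^2\le2\langle z_0,\mathcal A\Delta\rangle\le3\theta\hat\sigma x$. Therefore $x\le12\theta\hat\sigma/\mu$. ∎

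## Appendix C: Proofs for Convolutional Networks

### C.1 Proof of Lemma 1

By (5), row $(i,e)$ of $\mathcal H_E\Theta$ is a linear combination of the functions $g\mapsto a^{(j)}(gef^{-1})$. All rows therefore lie in the span of the $c|EF^{-1}|$ functions $g\mapsto a^{(j)}(gt)$, with $j\le c$ and $t\in EF^{-1}$. ∎

### C.2 Proof of Lemma 2

Let $H=\sqrt K\,\mathcal H_EG$, so that $H_{(i,e),g}=G_{i,ge}$.

**Expansion.** Represent $\operatorname{tr}(HH^\top)^p$ by a polygon with $2p$ edges, whose vertices alternate between $p$ row vertices and $p$ column vertices. A row vertex $u$ carries a label $(i_u,e_u)$, and a column vertex $v$ carries a label $g_v$. The trace is the sum over all labelings of the product of $G_{i_u,g_ve_u}$ over the edges $uv$.

By Wick's formula, its expectation is a sum over the pairings $\pi$ of the $2p$ edges. Each $\pi$ contributes the number of labelings for which

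$$i_u=i_{u'}\quad\text{and}\quad g_ve_u=g_{v'}e_{u'}\qquad\text{whenever }\pi\text{ pairs }uv\text{ with }u'v'. \tag{12}$$

For each such pair of edges, join $u$ to $u'$ and join $v$ to $v'$. This defines one multigraph on the row vertices and another on the column vertices. Let $\alpha$ and $\beta$ be their numbers of components. There are $s^\alpha$ choices for the labels $i_u$.

**The labels $g_v$.** Every vertex of the column multigraph has degree two, so its components are cycles, possibly loops. Fix the labels $e_u$. Equation (12) reads $g_{v'}=g_ve_ue_{u'}^{-1}$, so one label determines all the others on its cycle.

The labels on a cycle are consistent exactly when the ordered product of the factors $e_ue_{u'}^{-1}$ around it is the identity. Call this condition the *relation* of the cycle. The letter $e_u$ occurs in it once for each polygon edge that joins $u$ to that cycle. If all $\beta$ relations hold, there are $N^\beta$ choices for the labels $g_v$. Otherwise there are none.

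**The labels $e_u$.** Form a graph whose nodes are the $\beta$ cycles. Each row vertex $u$ gives a link between the cycles that contain its two neighbors on the polygon. This graph is connected because the polygon is. Choose a spanning tree, which uses $\beta-1$ row vertices, and fix the labels $e_u$ of the other $p-\beta+1$ row vertices.

The relation at a leaf of the tree now contains exactly one unknown letter, and contains it exactly once. In a group, such an equation determines that letter. Delete the leaf and repeat. All tree labels are determined in this way, so at most $K^{p-\beta+1}$ choices of the labels $e_u$ satisfy the relations.

**Comparison.** Combining the three counts gives

$$\mathbb E\operatorname{tr}(HH^\top)^p\le K^{p+1}\sum_\pi s^{\alpha(\pi)}(N/K)^{\beta(\pi)}.$$

For $Z$, the same expansion requires paired edges to have equal row labels and equal column labels. Hence

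$$\mathbb E\operatorname{tr}(ZZ^\top)^p=\sum_\pi s^{\alpha(\pi)}\lceil N/K\rceil^{\beta(\pi)}.$$

Dividing the first inequality by $K^p$ proves the lemma. ∎

### C.3 Proof of Lemma 3

The norm condition holds because $\mathcal H_E$ is an isometry. Write $\sigma_i=\sigma_i(\mathcal H_EG)$. For $\Delta\in T_R$, von Neumann's trace inequality gives

$$\langle G,\Delta\rangle=\langle\mathcal H_EG,\mathcal H_E\Delta\rangle\le\sum_i\sigma_i\,\sigma_i(\mathcal H_E\Delta)\le\Big(\sum_{i\le R}\sigma_i^2\Big)^{1/2}+\sqrt R\,\sigma_R.$$

The last step uses the Frobenius constraint for $i\le R$ and the nuclear constraint for $i>R$. The second term is at most the first. By the power mean inequality, their sum is at most

$$2\sqrt R\,\Big(\frac1R\sum_i\sigma_i^{2p}\Big)^{1/(2p)}.$$

Take expectations, and apply Jensen's inequality and Lemmas 2 and 7. Since $Z$ has at most $s$ nonzero singular values,

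$$w(T_R)\le2\sqrt R\,\Big(\frac{Ks}R\Big)^{1/(2p)}\Big(\sqrt s+\sqrt{\lceil N/K\rceil}+C\sqrt p\Big).$$

Choose $p=s$. For $R\ge K$, the middle factor is at most $s^{1/(2s)}\le2$. Thus $w(T_R)\le C\sqrt{R(s+N/K)}$. ∎

### C.4 Proof of Theorem 2

Say that two positive definite matrices are *within a factor $\gamma$* if each is at most $\gamma$ times the other in the semidefinite order. By Assumption 2, the covariances of the first column, the first row and their common entry are within a factor $L$ of $Q_{11}S$, $S_{11}Q$ and $S_{11}Q_{11}$, respectively.

These three vectors have dimension at most $\max\{s,N\}\le D$. Apply Lemma 6(b) to their whitened versions on the unit ball, with $\kappa^2=L$ and $u^2=D+\log6$. With probability at least $1-e^{-D}$, all three empirical second moments are within a factor $2$ of their expectations. Averaging over shifts preserves the resulting comparison for $\widetilde Q$, because $Q$ is shift invariant.

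It follows that $\widehat S\otimes\widehat Q/\hat v$ is within a factor $(2L)^3$ of $S\otimes Q$, and within a factor $8L^4$ of the covariance of $X$. Conditionally on the first half of the inputs, the covariance of $X'$ therefore lies between $I/(64L^9)$ and $I/L$. So $X'$ satisfies Assumption 1 with the stated $\mu$.

In the new coordinates, the true predictor is a multiple of $\widehat S^{1/2}\Theta_\star\widehat Q^{1/2}$. The matrix $\widehat Q^{1/2}$ commutes with the shifts in (5). This predictor thus belongs to $\mathcal C(F,c)$, with filters proportional to $\widehat S^{1/2}w_f^{(j)}$ and readouts $\widehat Q^{1/2}a^{(j)}$.

Apply Theorem 1 to the second half of the sample, whose empirical noise level is at most $\sqrt2\,\hat\sigma$. Prediction error is unchanged by the change of coordinates, which completes the proof. ∎

## Appendix D: Proofs for State-Space Layers and Recurrent Networks

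### D.1 Proof of Lemma 4

Unrolling (3) gives $\Theta_t=B^\top\zeta_t$, where $\zeta_t=\sum_{t'\ge t}(A^\top)^{t'-t}U^\top a_{t'}$. These vectors satisfy

$$\zeta_{t-1}=A^\top\zeta_t+U^\top a_{t-1},\qquad 2\le t\le N.$$

Let $\mathcal V\subseteq\mathbb R^N$ be the row space of $(\zeta_1,\dots,\zeta_N)$. It has dimension at most $k$ and contains the rows of $\Theta$. Let $\mathsf S$ be the cyclic delay, $(\mathsf Sf)(t)=f(t-1)$. Let $\mathcal W$ be spanned by the $c$ delayed rows of $(a_1,\dots,a_N)$ and the indicator of $t=1$.

The recursion gives $\mathsf S\mathcal V\subseteq\mathcal V+\mathcal W$. By induction,

$$\mathcal V+\mathsf S\mathcal V+\dots+\mathsf S^{K-1}\mathcal V\subseteq\mathcal V+\sum_{j=0}^{K-2}\mathsf S^j\mathcal W.$$

The right side has dimension at most $k+(c+1)(K-1)$. Every row of $\mathcal H_E\Theta$ lies in the image of the left side under $\mathsf S^{-(K-1)}$. ∎

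### D.2 Proof of Lemma 5

**Rank.** For an RNN, $\Theta_t=B^\top(A^\top)^{N-t}\mathbf 1$. On an interval $\{u,\dots,u+K-1\}\subseteq\{1,\dots,N\}$,

$$\Theta_{u+e}=\big[B^\top(A^\top)^{K-1-e}\big]\,\big[(A^\top)^{N-K+1-u}\mathbf 1\big],\qquad 0\le e<K.$$

So each $H_I(\Theta)$ factors through $\mathbb R^k$. There are at most $2(1+\lfloor\log_bN\rfloor)$ nonempty cores, which gives the rank bound.

**Norm bounds.** In $\|H_I(\Theta)\|_F^2$, the coefficient of $\|\Theta_t\|_2^2$ is the number of selected intervals containing $t$, divided by $K_I$. This equals $1$ when $t\in I$, which proves the lower bound.

For the left core of level $j$, the coefficient is at most $\min\{1,t/b^j\}$. It vanishes when $t\ge2b^{j+1}$, and hence when $t\ge b^{j+2}$. At most two levels satisfy $b^j\le t<b^{j+2}$. The levels with $b^j>t$ contribute a geometric series with sum at most $2$. The right cores are symmetric, so $\|\mathcal H_{\rm rec}\Theta\|_F^2\le8\|\Theta\|_F^2$.

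**Width.** Let $G_I$ be $G$ with the columns outside $I$ set to zero. Each $t\in I$ lies in exactly $K_I$ of the selected intervals, so for $\Delta\in T_R$,

$$\langle G,\Delta\rangle=\sum_I\langle H_I(G_I),H_I(\Delta)\rangle\le\sqrt R\,\max_I\|H_I(G_I)\|.$$

The matrix $G_I$ is a conditional expectation of $G$. Jensen's inequality therefore gives $\mathbb E\|H_I(G_I)\|^{2p}\le\mathbb E\|H_I(G)\|^{2p}$.

The matrix $H_I(G)$ involves fewer than $2bK_I$ consecutive columns of $G$. It is thus distributed as a submatrix of the Gaussian patch matrix on $\mathbb Z_{2bK_I}$ with window $\{0,\dots,K_I-1\}$. Lemmas 2 and 7 give

$$\mathbb E\|H_I(G)\|^{2p}\le K_I\,s\,\big(\sqrt s+\sqrt{2b}+C\sqrt p\big)^{2p}.$$

There are at most $N$ nonempty cores, each has $K_I\le N$, and $N^2s\le e^{2b}$. Taking $p=b$ yields

$$\mathbb E\max_I\|H_I(G_I)\|\le(N^2s)^{1/(2b)}\,C\sqrt b\le C\sqrt b.$$

Hence $w(T_R)\le C\sqrt{bR}$ for every $R\ge1$. ∎

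## Appendix E: Proof of Proposition 1

By Lemma 8 with $q=P$, a linear subspace of dimension $P$ inside the class gives the bound with $D_0=P$. Two such bounds can be added at the cost of a factor $2$.

1. Taking $a$ to be the first unit vector and varying $w$ gives dimension $m$. Taking $w$ to be the first unit vector and varying $a$ gives dimension $N-m/s+1$. These sum to at least $(m+N)/2$.

2. Filters with a single nonzero entry, placed in distinct rows, give dimension $\min\{c,s\}N=\min\{cN,d\}$ as the readouts vary. Next, $gF$ meets $g'F$ only if $g'\in gFF^{-1}$. A maximal family of disjoint translates of $F$ therefore has at least $N/(\tau|F|)$ members. Readouts supported on single, distinct members give dimension at least $\min\{cm,d/\tau\}$ as the filters vary.

3. For a nilpotent shift $A$, the vectors $(A^\top)^j\mathbf 1$ with $0\le j<k$ are linearly independent. Varying $B$ gives dimension $ks$. Now let $2\le k\le N/2$. Block diagonal rotation matrices $A$ realize, in the first row of $\Theta$, every combination of $\lfloor k/2\rfloor$ of the orthogonal sequences $\cos(2\pi jt/N)$ with $1\le j<N/2$. Lemma 8 then supplies the term $k\log(N/k)$.

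4. The class contains the RNNs, which gives $ks$. Taking $A=0$ and letting $UB$ select $c$ input coordinates gives dimension $cN$ as the vectors $a_t$ vary. ∎
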